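# Population indirect effects with many mediators: a sharp bound on cancellation and an overlap threshold for root-$n$ estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized front-door criterion of Fulcher, Shpitser, Marealle and Tchetgen Tchetgen identifies the population intervention indirect effect (PIIE) despite unmeasured exposure–outcome confounding. It suggests capturing more of a total effect by measuring more mediators. We establish two limits on this strategy for a binary exposure, an outcome in $[0,1]$ and any number $J$ of ordered, unconfounded mediators. First, we bound the sum of the absolute contributions of the mediators. The bound does not depend on $J$ and is eventually logarithmic in the second moment of the mediator weights. It is sharp when $J$ is unrestricted, even if the total effect is zero. Second, we allow confounded variables between the mediators, and assume that the probability of exposure given all other observed pre-outcome variables lies in $[\eta,1-\eta]$. For known mediator mechanisms, we determine the minimax mean squared error for the counterfactual mean that defines the PIIE, for all sample sizes $n\ge2$ and all $J$, up to constants depending on $\eta$. Its supremum over $J$ has order $1/n$ if $\eta>1/4$, order $(\log n)/n$ if $\eta=1/4$, and order $n^{-4\eta}$ if $\eta<1/4$. The lower bounds apply to all estimators, including doubly robust ones.

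## 1 Introduction

The population intervention effect compares the mean outcome in a population with the mean that would be seen if a harmful exposure were removed (Hubbard and van der Laan, 2008). Fulcher et al. (2020) showed that its indirect component, the PIIE, remains identified when exposure and outcome share an unmeasured cause. Their identifying formula is the front-door formula of Pearl (2009), but their mediator need not intercept every path from exposure to outcome. They also gave a doubly robust, root-$n$ consistent estimator. Since the mediator may be a vector, an investigator can hope to recover more of the total effect by adding mediators.

Later work has reinterpreted this functional (Wen et al., 2024) and extended its estimation to graphs in which confounded and unconfounded variables alternate (Guo and Nabi, 2024). Multiply robust estimators of path-specific effects are also available for a given number of ordered mediators (Zhou, 2022; Ou et al., 2026). These methods rely on products of density ratios, and bounding such a product one factor at a time gives constants that are exponential in the number of mediators. We ask what can be guaranteed as that number grows.

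Our first question is how much the PIIE can move as mediators are added one by one. Harmful and protective pathways may cancel, so the final effect does not limit the total movement. We find the exact upper limit in terms of the outcome mean and the second moment of the weights among the exposed. Large cancellation requires exponentially variable weights, and demonstrating it from data requires an exponentially large sample.

Our second question concerns repeated mediators. In the application of Fulcher et al., a health worker recommends an amount to save according to a woman's risk category. Suppose that the recommendation were revised at every visit in light of her savings so far. The recommendations would be unconfounded, whereas the interim savings would not. The usual diagnostic for overlap checks that exposure cannot be predicted too well from the recorded history. Without interim variables, any such overlap gives root-$n$ estimation uniformly in the number of mediators, when their mechanisms are known. With interim variables, we show that this holds exactly when the exposure probabilities are confined to $[\eta,1-\eta]$ with $\eta>1/4$.

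The closest work on overlap is that of D'Amour et al. (2021), who showed that strict overlap limits the total imbalance of a high-dimensional covariate. In off-policy evaluation, exponential growth of weights with the horizon is familiar (Liu et al., 2018), and Hu and Wager (2023) obtain polynomial minimax rates under a mixing condition. We assume neither mixing nor a Markov property. Truncating weights is also standard (Ionides, 2008), and related estimators are rate optimal when the law of the weights is given (Ma et al., 2022). Our task is to determine how heavy that law can be. We use the method of Burkholder (1984), described in Osękowski (2012). The martingale inequality behind Theorem 1 is a one-sided version of his inequalities for transforms of bounded martingales. Lemma 2 is related to reverse Hölder inequalities for exponential martingales (Kazamaki, 1994).

Section 2 gives the model and the bound on cancellation. Section 3 treats estimation and inference, Section 4 gives numerical examples, and Section 5 discusses limitations. All proofs are in the Appendix.

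## 2 Nonparametric Identification and Bounds

We observe, in temporal order, $(C,A,Z_1,L_1,\ldots,Z_J,L_J,Y)$. Here $C$ denotes baseline covariates, $A$ the exposure, $Z_j$ the mediators and $Y$ the outcome. The intermediate variables $L_j$ may share an unmeasured cause $U$ with $A$ and $Y$. Each of $C$, $Z_j$ and $L_j$ may be a vector, and $C$ and the $L_j$ may be absent. Let $H_j=(C,Z_1,L_1,\ldots,Z_{j-1},L_{j-1})$. We assume the following throughout.

**S1.** The data follow the structural equations
$$
\begin{aligned}
A&=g_A(C,U,\varepsilon_A), & Z_j&=g_{Z_j}(A,H_j,\varepsilon_{Z_j}),\\
L_j&=g_{L_j}(A,H_j,Z_j,U,\varepsilon_{L_j}), & Y&=g_Y(A,H_{J+1},U,\varepsilon_Y),
\end{aligned}
$$
with errors independent of one another and of $(C,U)$.

**S2.** $A$ is binary, $\pi=\Pr(A=1)\in(0,1)$, and $0\le Y\le1$.

Let $f_j(\cdot\mid a,h)$ be the density of $g_{Z_j}(a,h,\varepsilon_{Z_j})$, which we call the $j$th mediator mechanism. Our first overlap condition is

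**O1.** For almost every $H_j$ among the exposed, $f_j(\cdot\mid0,H_j)$ is absolutely continuous with respect to $f_j(\cdot\mid1,H_j)$.

Let $\Psi_j$ be the mean outcome when $A$ is replaced by $0$ in the equations for $Z_1,\ldots,Z_j$ and keeps its natural value elsewhere. Then $\Psi_0=E(Y)$. We write $\Psi=\Psi_J$ and $\mathrm{PIIE}=E(Y)-\Psi$. When the $L_j$ are absent, every initial segment $(Z_1,\ldots,Z_j)$ satisfies conditions M1–M3 of Fulcher et al., and $E(Y)-\Psi_j$ is their PIIE for that segment.

**Lemma 1.** *Under O1, $\Psi_j=E(YW_j)$, where*
$$
W_j=\prod_{i\le j}\frac{f_i(Z_i\mid0,H_i)}{f_i(Z_i\mid A,H_i)}.
$$

This is a weighted form of the edge g-formula (Shpitser and Tchetgen Tchetgen, 2016). It identifies $\Psi_j$ whenever the mechanisms are known or are determined by the observed law. We write $W=W_J$.

The contribution of the $j$th mediator is $\delta_j=\Psi_{j-1}-\Psi_j$, so that $\mathrm{PIIE}=\sum_j\delta_j$. We call
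$$
G=\sum_{j=1}^J|\delta_j|
$$
the *gross indirect effect*. It is the total distance travelled by the PIIE as mediators are added. Define
$$
\mu(C)=E(Y\mid A=1,C),\qquad V(C)=E(W^2\mid A=1,C).
$$
With $m=\min(\mu,1-\mu)$, let
$$
\Gamma(\mu,V)=
\begin{cases}
\sqrt{m(1-m)(V-1)}, & mV\le1,\\[2pt]
1-m+\tfrac12\log(mV), & mV\ge1.
\end{cases}
$$

**Theorem 1.** *Assume O1 and $V(C)<\infty$ almost surely.*

*(i) For every $J$,*
$$
G\le E\big[A\,\Gamma\{\mu(C),V(C)\}\big]
\qquad\text{and}\qquad
E(W^2\mid A=1)\ge2\exp(2G/\pi-1). \tag{1}
$$

*(ii) Take any such model with no covariates and $0<\mu<1$, and any $\epsilon>0$. There is a model with the same $\pi$, $\mu$, $V$ and PIIE, and possibly more mediators, in which $G>\pi\Gamma(\mu,V)-\epsilon$. It can be chosen to have binary mediators, a binary outcome and no intermediate variables, and to satisfy Pearl's front-door criterion.*

The first branch of $\Gamma$ is the Cauchy–Schwarz bound. The theorem shows that this bound is attainable up to $V=1/m$, after which the true limit grows only logarithmically. For $\mu=1/2$ and $V=200$, Cauchy–Schwarz gives $7.05$, whereas $\Gamma=2.80$.

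By part (ii), knowing the net effect does not improve the bound. A front-door model with zero total effect can hide as much cancellation as any other model with the same $\pi$, $\mu$ and $V$. By part (i), the $k$th largest $|\delta_j|$ is at most $E(A\Gamma)/k$, however many mediators there are. When the $L_j$ are absent, the bound depends on the mediators only through their joint density ratio, so it can be evaluated without knowing their causal order.

## 3 Estimation and Inference

We observe $n$ independent copies of the data. In the theorems below, the analyst is given the mediator mechanisms, as in a recommender system. This can only strengthen a lower bound, but it is a restriction on our upper bounds.

### 3.1 The cost of cancellation

Suppose that the $L_j$ are absent and $\operatorname{var}(Y\mid A=1,H_{J+1})\ge\sigma^2$. The efficient influence function in Theorem 1 of Fulcher et al. is the sum of $W\{Y-E(Y\mid A,H_{J+1})\}$ and a function of $(A,H_{J+1})$. These two terms are orthogonal. By (1), their efficiency bound for $\Psi$ is therefore at least
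$$
2\pi\sigma^2\exp(2G/\pi-1).
$$
The next result shows that the same exponent governs inference about $G$ itself. It needs no moment condition on the weights, and its first part holds at every distribution.

**Theorem 2.** *Assume O1, and let every part of the model except the outcome equation be known. Call a statistic $\hat G$ valid at level $\alpha\in(0,1)$ if $\Pr(\hat G\le G)\ge1-\alpha$ for every outcome equation with values in $[0,1]$.*

*(i) For every valid $\hat G$, every outcome equation and every $\beta\in(0,1)$,*
$$
\Pr\Big[\hat G\le\pi\big\{2+\tfrac12\log(n/\beta)\big\}\Big]\ge1-\alpha-\beta .
$$

*(ii) For fixed $\pi$ and $\alpha$, there are models indexed by $n$, and valid statistics for them, such that $\hat G/\log n\to\pi/2$ in probability.*

Thus certifying a gross effect of at least $g$, with probability exceeding $\alpha$ by a fixed margin, takes at least a constant times $e^{2g/\pi}$ observations. The factor $2$ in the exponent cannot be increased.

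### 3.2 Minimax estimation under overlap

We now return to estimation of $\Psi$. For $0<\eta<1/2$, consider the condition

**O2.** $\eta\le\Pr(A=1\mid H_{J+1})\le1-\eta$ almost surely.

This implies O1, and it implies that the observed law determines $W$. Put
$$
r=\frac{1-\eta}{\eta},\qquad p=\frac{r+1}{r-1}=\frac1{1-2\eta},\qquad \rho(s)=\frac{r-s}{rs-1}.
$$
The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\eta$.

If the $L_j$ are absent, Bayes' rule makes $W$ a single odds ratio, so $W\le r^2$. The weighting estimator $n^{-1}\sum_iY_iW^{(i)}$ of Fulcher et al., where $W^{(i)}$ is the weight of observation $i$, then has mean squared error $\lesssim1/n$ for every $J$. With intermediate variables the product no longer telescopes. The following lemma controls it.

**Lemma 2.** *Assume O2. For $p\le q\le\max(p,3)$, let $\lambda_q=\max_{1\le s<r}s^q\rho(s)$. Then $\lambda_p=1$, and*
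$$
\Pr(W\ge t\mid A=1)\lesssim\lambda_q^{2J}\,t^{-q}\qquad(t>0). \tag{2}
$$
*If $p<q\le2$, then $\lambda_q>1$ and*
$$
E(W^q\mid A=1)\lesssim\frac{\lambda_q^{2J}}{\lambda_q-1}. \tag{3}
$$

In particular, the tail of $W$ is at most of order $t^{-p}$, uniformly in $J$. The exponent $p$ equals $2$ at $\eta=1/4$.

Define the minimax risk
$$
R_{n,J}(\eta)=\sup_{f_1,\ldots,f_J}\ \inf_{\hat\Psi}\ \sup\ E(\hat\Psi-\Psi)^2,
$$
where the inner supremum is over models that satisfy S1, S2 and O2 and have mechanisms $f_1,\ldots,f_J$. Let
$$
\Lambda_{n,J}=
\begin{cases}
1, & \eta>1/4,\\[2pt]
\min\{J^{2/3},\ \log n\}, & \eta=1/4,\\[2pt]
\max\big\{[s^2\rho(s)]^{2J}:\ 1\le s<r,\ \rho(s)^{2J}\ge1/n\big\}, & \eta<1/4 .
\end{cases}
$$

**Theorem 3.** *For every $\eta\in(0,1/2)$, all $n\ge2$ and all $J\ge1$,*
$$
R_{n,J}(\eta)\asymp\Lambda_{n,J}/n .
$$
*The upper bound is attained by*
$$
\hat\Psi_t=\frac1n\sum_{i=1}^nY_i\min(W^{(i)},t),\qquad t=(n\Lambda_{n,J})^{1/2}.
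$$
*The lower bound already holds for two models with binary variables and no covariates that differ only in the outcome equation.*

**Corollary 1.** *For $n\ge2$,*
$$
\sup_JR_{n,J}(\eta)\asymp
\begin{cases}
1/n, & \eta>1/4,\\
(\log n)/n, & \eta=1/4,\\
n^{-4\eta}, & \eta<1/4 .
\end{cases}
$$
*Moreover, $R_{n,J}(\eta)$ has this order for every $J\ge(\log n)^{3/2}$.*

The estimator uses no model for the exposure, the intermediate variables or the outcome. The lower bound persists if the analyst knows the entire law of $(A,H_{J+1})$ and has only two candidate outcome regressions. Augmentation and double robustness therefore cannot improve these worst-case rates.

## 4 Numerical Illustration

The figures in this section are direct evaluations of formulas.

For fixed $J$ and large $n$, Theorem 3 shows that when $\eta<1/4$ the risk grows geometrically in $J$, by a factor $\lambda_2^2$ per mediator. Bounding the conditional second moment of each density ratio separately gives the factor $(r+1/r)^2/4$. Table 1 compares the two.

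**Table 1.** Growth of the risk with the number of mediators

| $\eta$ | Factor from separate bounds | Exact geometric factor | Root mean squared error, worst $J$ |
|---|---|---|---|
| 0.30 | 1.91 | 1 | $n^{-1/2}$ |
| 0.25 | 2.78 | 1 (growth $J^{2/3}$) | $\{(\log n)/n\}^{1/2}$ |
| 0.20 | 4.52 | 1.32 | $n^{-0.4}$ |
| 0.10 | 20.8 | 5.32 | $n^{-0.2}$ |
| 0.05 | 90.8 | 22.8 | $n^{-0.1}$ |

The difficulty appears with few mediators. Take $J=3$, $\pi=3/4$ and binary $Z_j$ and $L_j$. Once one of these variables is $0$, let all later ones be $0$. Until then, let $Z_j=1$ with probability $1/13$ among the exposed and $9/13$ among the unexposed, and reverse these probabilities for $L_j$. The probability of exposure given any history lies in $[0.1,0.9]$.

An exposed person has all six variables equal to $1$ with probability $(9/169)^3\approx0.00015$. Under the intervention this probability is $(9/13)^6\approx0.110$. Changing the outcome of such persons from $0$ to $1$ therefore changes $\Psi$ by about $0.083$. Yet a sample of 4,102, the size of the study analyzed by Fulcher et al., contains no such person with probability about $0.63$. The example is hypothetical and does not describe their data.

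## 5 Discussion

Adding mediators in causal order moves the PIIE by a limited total amount. If the second moment of the weights stays bounded, most additions must change it very little, whether or not the mediators intercept all paths. Small changes are therefore not in themselves evidence that Pearl's criterion has been met.

For estimation, overlap of the whole history always prevents the risk from remaining bounded away from zero as $n$ grows, whatever the number of mediators. It guarantees the root-$n$ rate uniformly only when $\eta>1/4$. The construction shows why. A mediator makes a person look unexposed, and the next intermediate variable restores the original odds. The weight records only the first of these changes, so it can grow while the exposure probability remains moderate. In such studies the weights should be examined directly.

Our results are restricted to binary exposures and bounded outcomes. Theorem 1 is sharp over all $J$, and we have not found the best bound for each fixed $J$. The constants in Theorem 3 are not uniform as $\eta$ approaches $1/4$. Finally, we have not determined how accurately unknown mechanisms must be estimated for a doubly robust estimator to attain these rates.

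## A1 Proofs of lemmas and theorems

We write $P_1$ and $E_1$ for probability and expectation given $A=1$. Among the unexposed, $W_j=1$ for every $j$.

### A1.1 Proof of Lemma 1

Given $(C,U,A)$, the law of the remaining variables is the product of their structural kernels. The intervention replaces $f_i(\cdot\mid A,H_i)$ by $f_i(\cdot\mid0,H_i)$ for $i\le j$ and changes no other kernel. By O1 and induction on $j$, the new law has density $W_j$ with respect to the old one. ∎

### A1.2 Proof of Theorem 1(i)

Let $M_j=E_1(Y\mid H_{j+1})$. Under $P_1$, both $M_j$ and $W_j$ are martingales in the filtration generated by $H_{j+1}$, with $M_0=\mu(C)$ and $W_0=1$. Hence $E_1(YW_j)=E_1(M_jW)$, and
$$
-\delta_j=\pi E_1\{W(M_j-M_{j-1})\}.
$$
Choose $e_j\in\{-1,1\}$ with $-e_j\delta_j=|\delta_j|$, and put $T_j=\sum_{i\le j}e_i(M_i-M_{i-1})$. Then
$$
G=\pi E_1(WT_J). \tag{A1}
$$

For $x\in[0,1]$, write $\underline x=\min(x,1-x)$ and define
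$$
B(x,y)=
\begin{cases}
\underline x\,e^{2(y-\underline x)}, & y\le\underline x,\\
y^2+x(1-x), & y\ge\underline x .
\end{cases}
$$

*The function $B$ is concave along every line of slope $\pm1$.* By symmetry, consider $x\le1/2$. On $y=x$, both expressions have value $x$ and gradient $(1-2x,2x)$. At $x=1/2$ the derivative in $x$ vanishes. Thus $B$ is continuously differentiable, and it suffices to check each piece. The quadratic piece is linear in both directions $(1,\pm1)$. The exponential piece is linear in direction $(1,1)$. Its second derivative in direction $(1,-1)$ is $(16x-8)e^{2(y-x)}\le0$.

*It also satisfies $y_+^2\le B(x,y)\le\tfrac12e^{2y-1}$.* The function $ue^{-2u}$ increases on $[0,1/2]$ to $1/(2e)$. This gives the upper bound when $y\le\underline x$, and gives $B\ge y\ge y^2$ when $0\le y\le\underline x$. Elsewhere the lower bound is immediate. If $\underline x\le y\le1/2$, then $B\le y\le\tfrac12e^{2y-1}$. If $u=2y-1\ge0$, then $B\le y^2+\tfrac14=\tfrac12(1+u+u^2/2)\le\tfrac12e^u$.

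At step $j$, the pair $(M_j,T_j)$ moves along a line of slope $e_j$. By Jensen's inequality, $B(M_j,T_j-t)$ is a supermartingale given $C$. For every real $t$ and every stopping time $\sigma\le J$, it follows that
$$
E_1\{(T_\sigma-t)_+^2\mid C\}\le B\{\mu(C),-t\}\le\tfrac12e^{-2t-1}. \tag{A2}
$$

Condition on $C$. The variable $T_J$ has mean zero and variance $\operatorname{var}(M_J)\le m(1-m)$. Cauchy–Schwarz gives
$$
E_1(WT_J\mid C)\le\{m(1-m)(V-1)\}^{1/2}.
$$
If $mV\ge1$, take $t=\tfrac12\log(mV)-m$. Then $-t\le m$ and $B(\mu,-t)=1/V$, so
$$
E_1(WT_J\mid C)\le t+E_1\{W(T_J-t)_+\mid C\}\le t+\{VB(\mu,-t)\}^{1/2}=t+1 .
$$
With (A1), these two bounds prove the first inequality in (1).

For the second, suppose $v=E_1W^2<\infty$. The last bound in (A2) gives $G/\pi\le t+(ve^{-2t-1}/2)^{1/2}$. Taking $t=\tfrac12\log\{v/(2e)\}$ yields $G/\pi\le\tfrac12\log(ev/2)$, as required. ∎

### A1.3 Proof of Theorem 1(ii)

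Replacing $Y$ by $1-Y$ if necessary, assume $\mu=m\le1/2$. Let $\nu=E_1(YW)$, so that $\mathrm{PIIE}=\pi(m-\nu)$. In the given model,
$$
0\le\nu\le1,\qquad|\nu-m|\le\gamma:=\{m(1-m)(V-1)\}^{1/2}.
$$

We will specify the law of the mediators in each exposure group and the law of $Y$ among the exposed, and set $Y=0$ among the unexposed. Any such specification is realized by taking $A=U$ and letting $Y$ depend on $U$ and the mediators. Pearl's criterion then holds.

Two models with the same $m$ and $V$ can be mixed. Add a first binary mediator, independent of $A$, that chooses between them. Place their mediators in disjoint positions, and set the unused ones to zero. This preserves $m$ and $V$, and averages $\nu$ and $G$. It therefore suffices to treat the extreme values of $\nu$.

*A model with a prescribed path.* Take $x_0=m,x_1,\ldots,x_J$ in $[0,1]$, all but possibly the last in $(0,1)$. Let every mediator of an unexposed person be $0$. For an exposed person whose earlier mediators are all $0$, let $Z_j=0$ with probability
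$$
\min\Big\{\frac{x_{j-1}}{x_j},\ \frac{1-x_{j-1}}{1-x_j}\Big\},
$$
where division by zero gives infinity. If $Z_j=1$, set all later mediators to $0$ and set $Y=\mathbf 1(x_j<x_{j-1})$. If all mediators are $0$, let $Y$ be Bernoulli$(x_J)$.

Backward induction gives $E_1(Y\mid Z_1=\cdots=Z_j=0)=x_j$. Hence $E_1(YW_j)=x_j$, and
$$
\nu=x_J,\qquad \frac G\pi=\sum_j|x_j-x_{j-1}|,\qquad
E_1W^2=\prod_j\max\Big\{\frac{x_j}{x_{j-1}},\frac{1-x_j}{1-x_{j-1}}\Big\}.
$$

*The case $mV\ge1$.* Move from $m$ to $1/2$, make $N$ round trips between $1/2$ and $1/2+d$, and finish at either $0$ or $1$. The second moment is $m^{-1}\{(1+2d)/(1-2d)\}^N$. It equals $V$ when $2d=\tanh\{\log(mV)/(2N)\}$. Then
$$
\frac G\pi=1-m+N\tanh\frac{\log(mV)}{2N}\longrightarrow\Gamma(m,V)\qquad(N\to\infty). \tag{A3}
$$
This covers $\nu=0$ and $\nu=1$.

*The case $mV<1$.* Now $\Gamma=\gamma<1-m$. The one-step paths $m\to1$ and $m\to0$ both attain the Cauchy–Schwarz bound. Mixing the mediator law of the unexposed with that of the exposed replaces $W_j$ by $1+\theta(W_j-1)$, where $0\le\theta\le1$. This multiplies $G$ and $\nu-m$ by $\theta$, and multiplies $E_1W^2-1$ by $\theta^2$. We thus obtain $G=\pi\gamma$ at $\nu=m+\gamma$, and also at $\nu=m-\gamma$ if $\gamma\le m$.

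It remains to obtain $\nu=0$ when $m<\gamma<1-m$. Put
$$
c=\frac{\gamma}{m(1-m)},\qquad x=\frac{1+m-1/c}{2}\in(m,1/2).
$$
Among the exposed, let $Z_1$ be Bernoulli$(m/x)$, let $Z_2$ given $Z_1$ be Bernoulli$(xZ_1)$, and let $Y=Z_2$. Define the law of $Z_1$ among the unexposed by $W_1=1+c(xZ_1-m)$, which is positive because $cm<1$. Let $Z_2=0$ among the unexposed.

On $Z_1=1$ we have $W_1=c(1-x)$ and $W_2=c(1-Z_2)$. Thus $W_1-W_0=c(M_1-M_0)$ and $W_2-W_1=-c(M_2-M_1)$. It follows that $G/\pi=cm(1-m)=\gamma$, that $E_1W^2=1+c^2m(1-m)=V$, and that $\nu=0$. ∎

### A1.4 Proof of Theorem 2

(i) Let $\tau$ be the first $j$ with $W_j>n/\beta$, with $\tau=\infty$ if there is none. The maximal inequality for nonnegative martingales gives $P_1(\tau<\infty)\le\beta/n$. Consider the model whose outcome is $Y\mathbf 1(\tau=\infty)$. Samples from the two models can be coupled to agree with probability at least $1-\beta$. It therefore suffices to show that the new gross effect $G'$ is at most $\pi\{2+\tfrac12\log(n/\beta)\}$.

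Define $M_j$ and $T_j$ in the new model. Since $M_j=0$ for $j\ge\tau$, we have $T_J\le1+\max_{j<\tau,\,j\le J}T_j$. For $t\ge0$, let $\sigma$ be the first $j$ with $T_j>t$, again infinite if there is none. Applying (A2) at $\sigma\wedge J$, with $t-1$ in place of $t$, gives $P_1(\sigma<\infty)\le\tfrac12e^{1-2t}$. Hence
$$
E_1\{W\mathbf 1(\sigma<\tau)\}=E_1\{W_\sigma\mathbf 1(\sigma<\tau)\}\le\min\Big\{1,\frac{n}{2\beta}e^{1-2t}\Big\}.
$$
Integrating over $t\ge0$ and using (A1),
$$
\frac{G'}\pi\le1+\frac12\log\frac{en}{2\beta}+\frac12<2+\frac12\log\frac n\beta .
$$

(ii) For large $n$, use the model in (A3) with $m=1/2$, $V=n/(\log n)^3$ and $N=\lceil(\log n)^2\rceil$. Then $J\le2N+2$ and $G/\log n\to\pi/2$.

Let $\hat\delta_j$ be the sample mean of $Y(W_{j-1}-W_j)$. It is unbiased for $\delta_j$. Orthogonality of the increments of $W_j$ gives $\sum_j\operatorname{var}(\hat\delta_j)\le V/n$. For every outcome equation, therefore,
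$$
E\sum_j|\hat\delta_j-\delta_j|\le(JV/n)^{1/2}\longrightarrow0 .
$$
By Markov's inequality, $\hat G=\sum_j|\hat\delta_j|-\alpha^{-1}(JV/n)^{1/2}$ is valid. Also $\hat G-G\to0$ in probability. ∎

### A1.5 Proof of Lemma 2

Put $K=2J$. Let $\mathcal F_k$ be generated by $C$ and the first $k$ of $Z_1,L_1,\ldots,Z_J,L_J$. Define
$$
X_k=\frac{\Pr(A=0\mid\mathcal F_k)}{\Pr(A=1\mid\mathcal F_k)},\qquad
Q_k=\prod_{i\le k,\ i\text{ odd}}\frac{X_i}{X_{i-1}}.
$$
By O2, $1/r\le X_k\le r$. By Bayes' rule, $X_k/X_{k-1}$ is the ratio of the conditional densities of the $k$th variable under $A=0$ and $A=1$. Thus $X_k$ and $Q_k$ are $P_1$-martingales, and $W=Q_K$ among the exposed. The range of $X$ gives
$$
\operatorname{var}_1(X_l\mid\mathcal F_k)\le\omega(X_k)\quad(l\ge k),\qquad\omega(x)=(r-x)(x-1/r). \tag{A4}
$$

*Step 1: the function $\rho$.* For $|u|<\log r$, let $D(u)=-\log\rho(e^u)$. This function is odd, and with $s=e^u$,
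$$
D'(u)=\frac s{r-s}+\frac{rs}{rs-1}=\frac{r^2-1}{(r-1)^2-2r(\cosh u-1)}. \tag{A5}
$$
So $D'$ increases from $p$ to infinity on $[0,\log r)$. Moreover,
$$
D'(u)-p\gtrsim u^2\quad(0\le u<\log r),\qquad D'(u)-p\lesssim u^2\quad(0\le u\le\tfrac12\log r). \tag{A6}
$$
The maximizer $s$ in the definition of $\lambda=\lambda_q$ solves $D'(\log s)=q$. In particular $\lambda_p=1$, and $\lambda_q$ is strictly increasing for $q\ge p$. The function $\phi(x)=x^q\rho(x)$ increases on $[1/s,s]$ from $1/\lambda$ to $\lambda$, and its derivative vanishes at both ends.

*Step 2: a supermartingale.* On $[1/r,r]$, define
$$
b_L(x)=
\begin{cases}
x^{-q}(rx-1)/\lambda, & x\le1/s,\\
r-x, & x\ge1/s,
\end{cases}
\qquad
b_Z(x)=
\begin{cases}
x^{-q}(rx-1), & x\le s,\\
(r-x)/\lambda, & x\ge s .
\end{cases}
$$
Step 1 shows that both functions are continuously differentiable. On the three intervals determined by $1/s$ and $s$, the ratio $b_L/b_Z$ equals $1/\lambda$, $\phi$ and $\lambda$, respectively. Hence
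$$
b_L\le\lambda b_Z,\qquad b_Z\le\lambda b_L. \tag{A7}
$$

Next, $b_L$ is concave. The second derivative of its first piece has the sign of $r(q-1)x-(q+1)$. This is nonpositive for $x\le1/s$ provided $q\le(r+s)/(r-s)$. That inequality follows from (A5), because $rs/(rs-1)\le r/(r-s)$ for $s\ge1$. The function $x^qb_Z(x)=x\,b_L(1/x)$ is then also concave, being a perspective of $b_L$.

Let $b_k=b_Z$ for even $k$ and $b_k=b_L$ for odd $k$. For even $k$, (A7) and Jensen's inequality give
$$
E_1\{Q_{k+1}^qb_L(X_{k+1})\mid\mathcal F_k\}
\le\lambda\Big(\frac{Q_k}{X_k}\Big)^qE_1\{X_{k+1}^qb_Z(X_{k+1})\mid\mathcal F_k\}
\le\lambda Q_k^qb_Z(X_k).
$$
For odd $k$, we have $Q_{k+1}=Q_k$ and $E_1\{b_Z(X_{k+1})\mid\mathcal F_k\}\le\lambda b_L(X_k)$. Therefore
$$
\xi_k=\lambda^{-k}Q_k^qb_k(X_k)
$$
is a nonnegative supermartingale.

We have $1\le\lambda\le r^q$, and $q$ is bounded in terms of $\eta$. Also $\omega(x)\le\min\{r(r-x),\,rx-1\}$. Consequently
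$$
\omega\lesssim b_k\lesssim1,\qquad E_1\xi_0\lesssim1. \tag{A8}
$$

*Step 3: proof of (2).* Fix $t>1$, and let $\tau$ be the first $k$ with $Q_k\ge t$. On $\{\tau\le K\}$ we have $Q_\tau\le r^2t$. Let $\sigma$ be the first $k\ge\tau$ with $Q_k\ge2Q_\tau$, or $K$ if there is none. For $\tau<k\le\sigma$,
$$
|Q_k-Q_{k-1}|\le2rQ_\tau|X_k-X_{k-1}|.
$$
Orthogonality of increments, Chebyshev's inequality and (A4) give
$$
P_1(Q_\sigma\ge2Q_\tau\mid\mathcal F_\tau)\le4r^2\omega(X_\tau).
$$
The event $\{W\ge2r^2t\}$ implies that $\tau\le K$ and $Q_\sigma\ge2Q_\tau$. By (A8) and optional stopping,
$$
P_1(W\ge2r^2t)\lesssim E_1\{b_\tau(X_\tau)\mathbf 1(\tau\le K)\}\le\lambda^Kt^{-q}E_1\xi_0\lesssim\lambda^Kt^{-q}.
$$
Rescaling proves (2) for arguments above $2r^2$. For smaller arguments, (2) holds after enlarging the constant.

*Step 4: proof of (3).* For $1\le q\le2$ and $y\ge0$, Bernoulli's inequality for $y^{q-1}$ gives $y^q\le1+q(y-1)+(y-1)^2$. For even $k$, apply this to $y=X_{k+1}/X_k$. By (A4) and (A8),
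$$
E_1Q_{k+1}^q-E_1Q_k^q\le r^2E_1\{Q_k^q\omega(X_k)\}\lesssim\lambda^k .
$$
For odd $k$ the left side is zero. Summing over $k<K$ proves (3). ∎

### A1.6 Proof of Theorem 3: upper bound

Write $\Lambda=\Lambda_{n,J}$. Then $t=(n\Lambda)^{1/2}>1$ and $\Lambda\ge\log2$. Let $F=E_1\min(W^2,tW)$. The variance of $\hat\Psi_t$ is at most $(1+F)/n$. Its absolute bias is at most $E_1(W-t)_+\le F/t$. It therefore suffices to prove that $F\lesssim\Lambda$. We use the identity
$$
F=\int_0^t2x\,P_1(W>x)\,dx+t\int_t^\infty P_1(W>x)\,dx. \tag{A9}
$$

*The case $\eta>1/4$.* Here $p>2$, so (2) with $q=p$ gives $F\le E_1W^2\lesssim1$.

*The case $\eta=1/4$.* Here $p=2$. Using (2) with $q=2$ for $x\ge1$ in (A9) gives $F\lesssim1+\log t\lesssim\log n$.

For the other bound, take $q=2+\theta$ with $\theta=J^{-2/3}$, and let $u\ge0$ solve $D'(u)=q$. By (A6), $u\lesssim\theta^{1/2}$. Thus
$$
\log\lambda_q=qu-D(u)\le\theta u\lesssim1/J.
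$$
Now (2) gives $P_1(W>x)\lesssim x^{-2-\theta}$, so $F\le E_1W^2\lesssim1/\theta=J^{2/3}$.

*The case $\eta<1/4$.* Let $s$ attain the maximum defining $\Lambda$, and put $q=D'(\log s)$. The function $2u-D(u)$ is concave for $u\ge0$ and has positive derivative at zero. Hence $s>1$ and $p<q\le2$. Moreover, either $q=2$ or $\rho(s)^K=1/n$, and in the latter case $t=s^K$. In both cases,
$$
\lambda_q^Kt^{2-q}=\{s^2\rho(s)\}^K=\Lambda .
$$
If $q\le(p+2)/2$, then (2) and (A9) give $F\lesssim\lambda_q^Kt^{2-q}$. If $q>(p+2)/2$, then $\lambda_q-1\gtrsim1$. The same bound then follows from (3) and the inequality $\min(W^2,tW)\le t^{2-q}W^q$. ∎

### A1.7 Proof of Theorem 3: lower bound

*A two-point bound.* Suppose that a law of $(A,H_{J+1})$ satisfies O2, has $\pi\ge1/2$, and satisfies
$$
W^2\le nv\quad\text{almost surely},\qquad v=E_1W^2. \tag{A10}
$$
Put $h=W/(8\sqrt{nv})\le1/8$. Consider the two models in which $Y=0$ for the unexposed and $Y$ is Bernoulli$(1/2\pm h)$ for the exposed.

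The Kullback–Leibler divergence between these Bernoulli laws is at most $4h^2/(1/4-h^2)\le18h^2$. Between the two samples it is therefore at most $18/64$. By Pinsker's inequality, their total variation distance is below $1/2$. The two values of $\Psi$ differ by $2\pi E_1(hW)\ge\sqrt{v/n}/8$. Any estimator misses by half this amount with probability at least $1/4$ under one of the models. Hence
$$
R_{n,J}(\eta)\gtrsim v/n .
$$
For $\eta>1/4$, constant $Z_j$ and $L_j$ with $\pi=1/2$ give $v=1$, which suffices.

*The construction.* Fix $1<s<r$ and write $\rho=\rho(s)$. Then $0<\rho/s<s\rho<1$. Let $\pi=s/(1+s)$, and let all $Z_j$ and $L_j$ be binary. After the first zero, all later ones are zero. Until then, they equal $1$ with the following probabilities.

| | $A=1$ | $A=0$ |
|---|---|---|
| $Z_j$ | $\rho/s$ | $s\rho$ |
| $L_j$ | $s\rho$ | $\rho/s$ |

The odds $X_k$ start at $1/s$. They move to $s$ when $Z_j=1$ and return to $1/s$ when $L_j=1$. Since $(1-s\rho)/(s-\rho)=1/r$, they stop at $1/r$ if the first zero is a $Z_j$, and at $r$ if it is an $L_j$. Thus O2 holds.

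Each $Z_j=1$ multiplies the weight of an exposed person by $s^2$, and no other factor exceeds one. Hence $W\le s^K$. Equality holds when all the variables are $1$, an event of $P_1$-probability $\rho^K$.

*The case $\eta<1/4$.* Choose $s$ to attain the maximum defining $\Lambda$. Then $v\ge(s^2\rho)^K=\Lambda$. Since $n\rho^K\ge1$, we also have $nv\ge s^{2K}$, which is (A10).

*The case $\eta=1/4$.* Choose $s=e^u$ with $u=\Lambda/(4J)\le1/4$. Then $W^2\le e^{\Lambda}\le n$, so (A10) holds because $v\ge1$. Also $Ju^3\le1/64$. By (A6), for all $j\le J$,
$$
(s^2\rho)^{2j}=\exp[2j\{2u-D(u)\}]\gtrsim1.
$$
The first zero is $L_j$ with $P_1$-probability at least $\rho^{2j}(1-s\rho)$, and on this event $W=s^{2j}$. Since $\rho\le s^{-2}$, we have $1-s\rho\ge1-e^{-u}\ge u/2$. Therefore
$$
v\ge\frac u2\sum_{j=1}^J(s^2\rho)^{2j}\gtrsim Ju=\Lambda/4 .
$$
The two-point bound completes the proof in both cases. ∎

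### A1.8 Proof of Corollary 1

Only the case $\eta<1/4$ needs an argument. Every $u=\log s$ allowed in the definition of $\Lambda$ satisfies $KD(u)\le\log n$ and $D(u)\ge pu$. Hence
$$
K\{2u-D(u)\}\le(2/p-1)\log n=(1-4\eta)\log n,
$$
and $\Lambda\le n^{1-4\eta}$.

Conversely, suppose $J\ge(\log n)^{3/2}$, and let $u$ solve $KD(u)=\log n$. Then $u\le(\log n)/K$, so $Ku^3\le1/4$, and $u\le\tfrac12\log r$ for large $n$. By (A6), $Kpu\ge\log n-O(1)$. It follows that
$$
\log\Lambda\ge2Ku-\log n\ge(1-4\eta)\log n-O(1),
$$
with constants depending only on $\eta$. Bounded values of $n$ are covered by $\Lambda\ge1$. Theorem 3 now gives the result. ∎
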